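\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\remark}{\noindent {\bf Remark. }}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}^+}
\newcommand{\R}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{Potential Theory and Complete Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a nonnegative, symmetric, lower semicontinuous kernel which satisfies Frostman's maximum principle is completely positive: the mutual energy of positive measures of finite energy is the scalar product of \emph{nonnegative} functions in an $L^2$ space. This strengthens Ninomiya's theorem that such kernels are positive definite. The proof rests on a criterion for complete positivity of matrices and on a discretization which preserves the maximum principle. We apply the result to infinite quadratic programming on compact sets. In particular, for such kernels the minimal energy over a compact convex class of probability measures is expressed by weighted Chebyshev constants.
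\end{abstract}
\maketitle

\section{Introduction}

In the abstract potential theory of Frostman \cite{f}, Fuglede \cite{fu} and Ohtsuka \cite{o}, one starts from a symmetric, lower semicontinuous kernel $k\geq 0$ on a locally compact space and minimizes the energy
$$E(\mu)=\iint k(x,y)\,d\mu(x)\,d\mu(y)$$
over the probability measures on a compact set. The customary assumption is Frostman's maximum principle: a potential is bounded everywhere by its supremum on the support of the measure. It makes the minimal energy equal to the Chebyshev constant (see \cite{fana}). By a theorem of Ninomiya \cite{ni} it also makes the kernel positive definite, so that Hilbert space methods apply.

There is a second way to set up the theory, followed by Adams and Hedberg \cite{ah}. It starts from a nonnegative \emph{half kernel} $g$, and the capacity is defined by a minimax problem between measures and nonnegative functions in $L^p(\nu)$. For $p=2$ this is the theory of the kernel
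\begin{equation}\label{half}
k(x,y)=\int g(x,z)g(y,z)\,d\nu(z),\qquad g\geq 0.
\end{equation}
Horv\'ath \cite{ho} placed the two constructions in one framework of minimax problems between two classes of measures. She asked when the value of such a problem is an energy, with a view to quadratic programs in which the measures satisfy side conditions. This leads to the question whether the maximum principle by itself produces a nonnegative half kernel.

Positive definiteness does not. Matrices of the form (\ref{half}) are called completely positive, and from order five on there are nonnegative positive definite matrices which are not of this form \cite{bs}. Completely positive matrices give exact convex reformulations of nonconvex quadratic programs \cite{bu}, and their recognition is NP-hard \cite{dg}. For continuous kernels the notion is studied in \cite{dov}.

Our main result (Theorem \ref{main}) answers the question affirmatively. \emph{If $k$ satisfies Frostman's maximum principle, then there is a linear map $T$ into an $L^2$ space which sends positive measures of finite energy to nonnegative functions, and}
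$$E(\mu,\mu')=\int T\mu\cdot T\mu'\,d\nu .$$
For finite kernels this gives (\ref{half}). For singular kernels it is the form of (\ref{half}) that we prove; we do not claim that $T$ is an integral operator. The same conclusion holds under the domination principle, and for all nonnegative, nondecreasing convex functions of a kernel with Frostman's principle. It fails if the maximum principle holds only up to a constant factor, however close to $1$.

The factorizations known to us use additional structure. The Green kernel of a symmetric Markov semigroup $(P_t)$ is the square of $\pi^{-1/2}\int_0^\infty t^{-1/2}P_t\,dt$; M.~Riesz's composition formula \cite{la} is an instance. Even functions on the line which are convex on $(0,\infty)$ and vanish at infinity are mixtures of triangles, as in P\'olya's criterion. Certain radial functions are mixtures of self-convolutions of balls \cite{fl}, \cite{hs}. For matrices there are criteria of diagonal dominance \cite{ka}, \cite{djl}. A kernel with Frostman's principle need not have any of these structures. Our proof is different. We treat finite spaces, the finite models of Choquet and Deny \cite{cd}, by the optimality conditions of a quadratic program. Then we show that every kernel with the maximum principle is approximated by finite models with the maximum principle.

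There are two applications to infinite quadratic programming with such kernels on compact sets. First, the constrained minimal energy is multiplicative when $k$ is coupled to a second kernel of finite positive minimal energy, which may be indefinite. Second, the minimal energy over a compact convex class is given by integrals of weighted Chebyshev constants. The latter replaces the identity asserted in \cite[Theorem 4]{ho}, which turns out to fail already for one side condition. Along the way we show that equality of energy and Chebyshev constant on all compact sets implies the maximum principle for all lower semicontinuous kernels. For continuous kernels this is in \cite{fana} and \cite{y}.

Section 2 fixes the terminology. The main theorem is proved in Section 3 and applied to quadratic programming in Section 4. The Appendix contains examples.

\section{Definitions and Notation}

Throughout, $X$ is a locally compact Hausdorff space, and a \emph{kernel} is a symmetric, lower semicontinuous (l.s.c.) function $k:X\times X\to[0,\infty]$. By $\M(H)$ we denote the finite positive Radon measures concentrated on $H$, and by $\M_1(H)$ those of mass $\|\mu\|=1$. Products of measures are Radon products. We write $H\subset\subset X$ if $H$ is compact; then $\M_1(H)$ is compact in the $w^*$-topology. Put
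$$U^\mu(x)=\int k(x,y)\,d\mu(y),\qquad E(\mu,\mu')=\int U^\mu d\mu',\qquad E(\mu)=E(\mu,\mu).$$
Let $\E(H)=\{\mu\in\M(H):E(\mu)<\infty\}$ and $\E=\E(X)$. For a class $\R$ of measures and for $\emptyset\neq H\subset\subset X$ let
$$w(\R)=\inf_{\mu\in\R}E(\mu),\qquad w(H)=w(\M_1(H)),\qquad q(H)=\inf_{\mu\in\M_1(H)}\sup_{H}U^\mu .$$
Clearly $w(H)\leq q(H)$. The potentials, the energy and $\mu\mapsto\sup_HU^\mu$ are l.s.c., so the last two infima are attained. A minimizer for $w(H)$ is an \emph{equilibrium measure} of $H$. The \emph{Chebyshev constant} is
$$M(H)=\sup_n\ \sup_{x_1,\dots,x_n\in H}\ \inf_{y\in H}\frac1n\sum_{i=1}^nk(x_i,y).$$
It is known that $M(H)=q(H)$ for every kernel and every compact $H$; see \cite{fare} and \cite[Section 4]{fana}.

\begin{defi}
The kernel satisfies the (Frostman) maximum principle if $\sup_XU^\mu=\sup_{\supp\mu}U^\mu$ for every $\mu\neq0$ of compact support. It satisfies the domination principle if, for $\mu\in\E$ and $\rho\in\M(X)$ of compact support, $U^\mu\leq U^\rho$ on $\supp\mu$ implies $U^\mu\leq U^\rho$ on $X$.
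\end{defi}

The set $\{U^\mu>c\}$ is open. Hence under the maximum principle, for $c\geq 0$ and $\mu$ of compact support,
\begin{equation}\label{ae}
U^\mu\leq c\quad\mu\mbox{-a.e.}\qquad\Longrightarrow\qquad U^\mu\leq c\quad\mbox{on }X.
\end{equation}
A symmetric nonnegative matrix $K$ is a kernel on a finite set. It satisfies the maximum principle if for each vector $a\geq0$, $a\neq0$, the largest coordinate of $Ka$ is attained at some $i$ with $a_i>0$. We write $I$ for the identity matrix, $J$ for the matrix of ones, and $e_i$ for the unit vectors.

\begin{defi}
A matrix is completely positive if it is a finite sum of matrices $vv^T$ with $v\geq0$. A kernel is completely positive if for all $\mu_1,\dots,\mu_m\in\E$ the matrix $(E(\mu_i,\mu_j))$ has finite entries and is completely positive.
\end{defi}

The completely positive matrices of a given order form a closed convex cone \cite{bs}. If $B$ is completely positive, then $B_{ij}^2\leq B_{ii}B_{jj}$, and $V^TBV$ is completely positive for every nonnegative matrix $V$.

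We recall the standard variational inequalities, cf.\ \cite{fu}, \cite{o}.

\begin{lemma}\label{var}
Let $H\subset\subset X$, $w(H)<\infty$, $f\in C(H)$ and $t>0$. The functional $E(\mu)-2\int fd\mu$ has a minimizer $\mu$ among the measures of mass $t$ in $\M(H)$. With $F=t^{-1}\int(U^\mu-f)\,d\mu$,
\begin{equation}\label{vi}
\int(U^\mu-f)\,d\rho\geq F\|\rho\|\quad(\rho\in\E(H)),\qquad U^\mu-f\leq F\quad\mbox{on }\supp\mu .
\end{equation}
If $w(H)>0$, there is also a minimizer in all of $\M(H)$, and it satisfies {\rm(\ref{vi})} with $F=0$.
\end{lemma}

\begin{proof}
Existence follows from semicontinuity and compactness; for free mass use $E(\mu)\geq w(H)\|\mu\|^2$. The first inequality is trivial if $E(\mu,\rho)=\infty$. Otherwise differentiate along the segment from $\mu$ to $t\rho/\|\rho\|$, or, for free mass, along $\mu+s\rho$ and $s\mu$. Taking restrictions of $\mu$ for $\rho$, we get $U^\mu-f\geq F$ $\mu$-a.e., and therefore $U^\mu-f=F$ $\mu$-a.e. Semicontinuity gives the second inequality.
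\end{proof}

\section{Square Roots of Kernels}

\begin{theorem}\label{main}
If the kernel $k$ satisfies Frostman's maximum principle, then it is completely positive. Every completely positive kernel has the following representations.

\noindent{\rm(a)} There are a measure space $(\Omega,\nu)$ and an additive, positively homogeneous map $T:\E\to L^2(\nu)$ such that
\begin{equation}\label{root}
T\mu\geq0,\qquad E(\mu,\mu')=\int_\Omega T\mu\cdot T\mu'\,d\nu\qquad(\mu,\mu'\in\E).
\end{equation}
If $k$ is finite on the diagonal, then {\rm(\ref{half})} holds with $g(x,\cdot)=T\delta_x$.

\noindent{\rm(b)} If $0\neq\sigma\in\E$ has compact support $H$, there is a finite positive Radon measure $m$ on $\M_1(H)$ such that for all $\varphi\in C(H\times H)$
\begin{equation}\label{mix}
\iint\varphi\,k\,d\sigma\,d\sigma=\int_{\M_1(H)}\Big(\iint\varphi\,d\lambda\,d\lambda\Big)\,dm(\lambda).
\end{equation}
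\end{theorem}

Thus $k\cdot(\sigma\times\sigma)$ is the second moment measure of a positive random measure. The proof occupies the next three subsections.

\subsection{Finite Sets}

\begin{lemma}\label{fin}
A symmetric nonnegative matrix which satisfies the maximum principle is completely positive.
\end{lemma}

\begin{proof}
Let $K$ be the matrix. Adding a positive multiple of $J$ preserves the maximum principle, and the completely positive cone is closed. So we may assume that all entries of $K$ are positive.

For large $t$, the matrix $K+tI$ is the sum of $\sum_{i<j}K_{ij}(e_i+e_j)(e_i+e_j)^T$ and a nonnegative diagonal matrix, so it is completely positive. Let $t\geq0$ be the least number for which $B=K+tI$ is completely positive, and suppose that $t>0$. Then $B$ satisfies the maximum principle strictly:
\begin{equation}\label{strict}
a\geq0,\ a\neq0,\ a_i=0\qquad\Longrightarrow\qquad(Ba)_i<\max_j(Ba)_j .
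\end{equation}
Indeed, $(Ba)_i=(Ka)_i\leq(Ka)_j<(Ba)_j$ for some $j$ with $a_j>0$.

By the choice of $t$, $B$ is a boundary point of the completely positive cone. A supporting hyperplane at $B$ gives a symmetric matrix $C\neq0$ with
$$v^TCv\geq0\quad\mbox{for all }v\geq0,\qquad\operatorname{tr}(BC)=0.$$
Write $B=\sum_rv^r(v^r)^T$ with $v^r\geq0$. Each $v^r$ minimizes $v^TCv$ on the nonnegative orthant, with value $0$. We use the optimality conditions at these points, which go back to Diananda \cite{di}.

The first order conditions are $Cv^r\geq0$ and $v^r_i(Cv^r)_i=0$ for all $i$. Since $BC=\sum_rv^r(Cv^r)^T$, they give
\begin{equation}\label{first}
(BC)_{ji}\geq0,\qquad(BC)_{ii}=0\qquad\mbox{for all }i,j.
\end{equation}
If $h$ is a real vector supported in $\supp v^r$, then for small $s$
$$0\leq(v^r+sh)^TC(v^r+sh)=s^2h^TCh .$$
So $C$ is positive semidefinite on $\supp v^r$. As $B_{ij}>0$, any two indices lie in a common $\supp v^r$. With $c_i=\sqrt{C_{ii}}$ we obtain
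\begin{equation}\label{second}
|C_{ij}|\leq c_ic_j\qquad\mbox{for all }i,j.
\end{equation}
In particular the vector $c$ is not zero.

Choose $i$ for which $(Bc)_i$ is maximal. Then $(Bc)_i>0$, and $c_i>0$ by (\ref{strict}). Put
$$a=c_i\,c-Ce_i .$$
By (\ref{second}), $a\geq0$, and $a_i=0$. By (\ref{first}), for every $j$,
$$(Ba)_j=c_i(Bc)_j-(BC)_{ji}\leq c_i(Bc)_i=(Ba)_i .$$
The right-hand side is positive, so $a\neq0$. This contradicts (\ref{strict}). Hence $t=0$.
\end{proof}

\subsection{Discretization}

A kernel which is infinite on the diagonal carries no information on finite sets, so we average over cells. Averaging may destroy the maximum principle. We show that a small diagonal term restores it exactly.

\begin{theorem}\label{disc}
Let $k$ satisfy the maximum principle. Let $H\subset\subset X$ and $\sigma\in\M(X)$, with $U^\sigma\leq A<\infty$ on $H$. Let $\varepsilon>0$ and $\delta=e^{-1-A/\varepsilon}$. Suppose that $H_1,\dots,H_N$ are disjoint Borel subsets of $H$ of positive $\sigma$-measure, and
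\begin{equation}\label{osc}
\int|k(x,y)-k(x',y)|\,d\sigma(y)\leq\varepsilon\delta\qquad(x,x'\in H_i,\ i=1,\dots,N).
\end{equation}
Put $\sigma_i=\sigma|_{H_i}/\sigma(H_i)$. Then the matrix
$$B=\big(E(\sigma_i,\sigma_j)\big)_{i,j=1}^N+\varepsilon\operatorname{diag}\big(1/\sigma(H_1),\dots,1/\sigma(H_N)\big)$$
satisfies the maximum principle.
\end{theorem}

The proof uses a quantitative form of the maximum principle. Exponential bounds of a similar kind are proved in \cite{gv}.

\begin{lemma}\label{gap}
Let $k,H,\sigma,A,\varepsilon,\delta$ be as in Theorem \ref{disc}. Let $f\geq0$ be a Borel function vanishing off $H$, with $U^{f\sigma}+\varepsilon f\leq1$ on $\{f>0\}$. Then $U^{f\sigma}\leq1-\delta$ on $H$.
\end{lemma}

\begin{proof}
Put $u=1-U^{f\sigma}$. By (\ref{ae}), $0\leq u\leq1$ on $X$, and so $\varepsilon f\leq u$ everywhere. Let $0<t<1$. On $\{u\geq t\}$ the potential of $f\sigma$ is at most $1-t$. By (\ref{ae}), the restriction of $f\sigma$ to this set has potential at most $1-t$ on $X$. Adding the potential of the remaining part of $f\sigma$, we get
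$$t-u(x)\leq\frac1\varepsilon\int_{\{u<t\}}k(x,y)u(y)\,d\sigma(y).$$
Let $x\in H$ and $u(x)<s<1$. Divide by $t^2$ and integrate over $s<t<1$. On the left we obtain at least $\log(1/s)-1$. On the right we obtain at most $U^\sigma(x)/\varepsilon$, because $u\int_u^\infty t^{-2}dt=1$ for $u>0$. Therefore $s\geq\delta$. Letting $s$ decrease to $u(x)$ gives $u(x)\geq\delta$. If $u(x)=1$, there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
Let $a\geq0$, $a\neq0$, be normalized so that $\max_{a_i>0}(Ba)_i=1$. Let $f=a_i/\sigma(H_i)$ on $H_i$, and $f=0$ elsewhere. Then
$$(Ba)_i=\int(U^{f\sigma}+\varepsilon f)\,d\sigma_i .$$
Hence $f\leq1/\varepsilon$, and by (\ref{osc}) the oscillation of $U^{f\sigma}$ on each $H_i$ is at most $\delta$. Consequently $U^{f\sigma}+\varepsilon f\leq1+\delta$ on $\{f>0\}$. Lemma \ref{gap}, applied to $f/(1+\delta)$, gives $U^{f\sigma}\leq1-\delta^2$ on $H$. If $a_i=0$, it follows that $(Ba)_i=\int U^{f\sigma}d\sigma_i<1$.
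\end{proof}

Partitions with property (\ref{osc}) exist after removing a set of small measure.

\begin{lemma}\label{ego}
Let $\sigma\in\E$ and $\eta>0$. There is an $H\subset\subset X$ with $\sigma(X\setminus H)<\eta$ such that $x\mapsto k(x,\cdot)$ is a continuous map of $H$ into $L^1(\sigma)$.
\end{lemma}

\begin{proof}
Choose an increasing sequence $k_n\in C_c(X\times X)$ with $0\leq k_n\leq k$ and $\iint(k-k_n)\,d\sigma\,d\sigma\to0$. The functions $\int(k-k_n)(x,y)\,d\sigma(y)$ decrease to zero for $\sigma$-a.e.\ $x$. By Egorov's theorem and the regularity of $\sigma$, they do so uniformly on a compact set $H$ with $\sigma(X\setminus H)<\eta$. On $H$ our map is therefore the uniform limit of the continuous maps $x\mapsto k_n(x,\cdot)$.
\end{proof}

\subsection{General Spaces}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu_1,\dots,\mu_m\in\E$. Assume first that $\sigma=\sum\mu_i$ has finite energy, and write $\mu_i=f_i\sigma$ with $0\leq f_i\leq1$. Take $H$ from Lemma \ref{ego}, so that $A=\max_HU^\sigma$ is finite. Let $g_1,\dots,g_m$ be nonnegative simple Borel functions vanishing off $H$, and let $\varepsilon>0$.

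The image of $H$ in $L^1(\sigma)$ is compact. So $H$ has a finite Borel partition which satisfies (\ref{osc}) and on whose cells all $g_i$ are constant. Discard the cells of measure zero. By Theorem \ref{disc} and Lemma \ref{fin}, the corresponding matrix $B$ is completely positive. With $V_{ri}=\int_{H_r}g_i\,d\sigma\geq0$, so is
$$V^TBV=\Big(E(g_i\sigma,g_j\sigma)+\varepsilon\int g_ig_j\,d\sigma\Big)_{i,j=1}^m .$$
Now let $\varepsilon\to0$, then let $g_i\to f_i$ uniformly on $H$, and finally let $\sigma(X\setminus H)\to0$. Since $k\in L^1(\sigma\times\sigma)$, the matrices converge to $(E(\mu_i,\mu_j))$, which is therefore completely positive.

In general, let $\mu_i^n$ be the restriction of $\mu_i$ to a compact subset of $\{U^{\mu_i}\leq n\}$, where these subsets increase with $n$ and exhaust $\mu_i$. By the maximum principle $U^{\mu_i^n}\leq n$ on $X$, so $\sum_i\mu_i^n$ has finite energy. The matrices $(E(\mu_i^n,\mu_j^n))$ are thus completely positive. Their entries are bounded by $\max_iE(\mu_i)$ and increase to $E(\mu_i,\mu_j)$. This proves that $k$ is completely positive.

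(a) For each finite set $D\subset\E$ choose nonnegative vectors $v_\mu^D\in\ell^2$, $\mu\in D$, with $\langle v^D_\mu,v^D_{\mu'}\rangle=E(\mu,\mu')$. Put $v_\mu^D=0$ for $\mu\notin D$. Take an ultrafilter on the family of these sets $D$ which contains $\{D:D\supset D_0\}$ for every finite $D_0$. An ultrapower of $\ell^2$, ordered coordinatewise, is isometrically order isomorphic to some $L^2(\nu)$; see \cite[Section 3]{he}. Let $T\mu$ be the class of $(v_\mu^D)_D$. Then (\ref{root}) holds. Expanding by (\ref{root}) gives $\|T(s\mu+t\mu')-sT\mu-tT\mu'\|_2^2=0$ for $s,t\geq0$. If $k$ is finite on the diagonal, then $\delta_x\in\E$, and (\ref{half}) is a special case of (\ref{root}).

(b) Let $P=\{H_i\}$ be a finite Borel partition of $H$, and choose $x_i\in H_i$. Write
$$E(\sigma|_{H_i},\sigma|_{H_j})=\sum_rm_rv_i^rv_j^r,\qquad m_r>0,\quad v^r\geq0,\quad\sum_iv_i^r=1 .$$
Let $m_P$ have mass $m_r$ at the point $\sum_iv_i^r\delta_{x_i}$ of $\M_1(H)$. Its total mass is $E(\sigma)$. For $m=m_P$ the two sides of (\ref{mix}) differ by at most $E(\sigma)$ times the largest oscillation of $\varphi$ on the sets $H_i\times H_j$. Order the partitions by refinement. Any $w^*$-cluster point $m$ of the net $(m_P)$ satisfies (\ref{mix}).
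\end{proof}

Ninomiya also derived positive definiteness from the domination principle. That statement can be strengthened in the same way.

\begin{corollary}
A kernel which satisfies the domination principle is completely positive.
\end{corollary}

\begin{proof}
By monotone convergence it suffices to consider $\mu_1,\dots,\mu_m\in\E$ of compact support. Put $\sigma=\sum\mu_i$ and $h=U^\sigma$.

We first show that $h<\infty$ $\sigma$-a.e. Otherwise some $U^{\mu_j}$ is infinite on the support of a nonzero restriction $\rho$ of some $\mu_i$. Then $U^\rho\leq\varepsilon U^{\mu_j}$ on $X$ for every $\varepsilon>0$. Hence $E(\rho,\mu_j)=0$, although $\int U^{\mu_j}d\rho=\infty$.

The set $\{h=0\}$ contributes nothing to the mutual energies. By Lusin's theorem, the rest of $\sigma$ is exhausted by an increasing sequence of compact sets $H$ on which $h$ is finite, positive and continuous. By the domination principle, the kernel $k(x,y)/(h(x)h(y))$ satisfies Frostman's principle on each $H$. Apply Theorem \ref{main} to this kernel and the measures $h\mu_i|_H$. It follows that $(E(\mu_i|_H,\mu_j|_H))$ is completely positive, and monotone convergence finishes the proof.
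\end{proof}

\subsection{Convex Functions of Kernels}

Let $\Gamma$ be the family of nondecreasing convex functions $\phi:[0,\infty)\to[0,\infty)$, with $\phi(\infty)=\lim_{t\to\infty}\phi(t)$. For the Newtonian kernel, (c) below is the theorem of Carleson \cite{c} used in \cite{ho}. Related results for inverse M-matrices are in \cite{dms}.

\begin{theorem}\label{conv}
For a kernel $k$ the following are equivalent.

\noindent{\rm(a)} $k$ satisfies the maximum principle.

\noindent{\rm(b)} $M(H)=w(H)$ for every nonempty $H\subset\subset X$.

\noindent{\rm(c)} $\phi\circ k$ satisfies the maximum principle for every $\phi\in\Gamma$.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Under (a), Lemma \ref{var} with $f=0$ gives $q(H)\leq w(H)$, which is (b). Assume (b). It also holds for the kernel $k+1$, whose potentials and energies we mark with a tilde.

\emph{Step 1. Let $L\subset\subset X$, $\tilde w(L)<\infty$ and $x\in X$. Then $L$ has an equilibrium measure $\gamma$ with $\tilde U^\gamma(x)\leq\tilde w(L)$.}

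By (b) for $H=L\cup\{x\}$, there is a $\tau\in\M_1(H)$ with $\tilde U^\tau\leq\tilde w(H)\leq\tilde w(L)$ on $H$. If $\tau$ is concentrated on $L$, take $\gamma=\tau$. Otherwise $\tau=\tau'+s\delta_x$ with $s>0$ and $\tau'\in\E(L)$. For any equilibrium measure $\gamma$ of $L$, Lemma \ref{var} then gives
$$\tilde w(L)\geq\tilde E(\tau,\gamma)\geq(1-s)\tilde w(L)+s\,\tilde U^\gamma(x),$$
which proves the claim.

\emph{Step 2. Let $0\neq\mu\in\E$ have compact support $S$. Let $x\in X$, $\psi\in C(S)$ and $0\leq\psi\leq k(x,\cdot)$ on $S$. Then there is a $\beta\in\M_1(S)$ with $\psi\leq U^\beta$ $\mu$-a.e.}

Let $\beta_0$ minimize $\tilde E(\beta)-2\int(\psi+1)\,d\beta$ in $\M(S)$. By Lemma \ref{var}, $\tilde U^{\beta_0}\geq\psi+1$ $\mu$-a.e., so $\beta_0\neq0$. Moreover $\tilde U^{\beta_0}\leq\psi+1$ on $L=\supp\beta_0$. With $\gamma$ from Step 1,
$$\tilde w(L)\|\beta_0\|\leq\tilde E(\gamma,\beta_0)\leq\int(\psi+1)\,d\gamma\leq\tilde U^\gamma(x)\leq\tilde w(L).$$
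As $1\leq\tilde w(L)<\infty$, we get $\|\beta_0\|\leq1$. Hence $U^{\beta_0}\geq\psi$ $\mu$-a.e., and $\beta=\beta_0/\|\beta_0\|$ is as required.

\emph{Step 3.} Let $\phi\in\Gamma$; we may assume that $\phi$ is not constant. Let $\mu\neq0$ have compact support $S$, and let its $\phi\circ k$-potential be at most $c<\infty$ on $S$. Since $\phi$ grows at least linearly, $\mu\in\E$. For $x,\psi,\beta$ as in Step 2, Jensen's inequality gives
$$\int\phi(\psi)\,d\mu\leq\int\phi(U^\beta)\,d\mu\leq\iint\phi(k(z,y))\,d\mu(y)\,d\beta(z)\leq c .$$
Taking the supremum over $\psi$, we obtain $\int\phi(k(x,y))\,d\mu(y)\leq c$. This is (c).
\end{proof}

\begin{corollary}\label{phi}
If the Chebyshev constant and the energy of $k$ agree on all nonempty compact sets, then $\phi\circ k$ is completely positive for every $\phi\in\Gamma$. This applies, for instance, to $(k-t)_+$ and $e^{tk}$ for $t\geq0$, and to $k^p$ for $p\geq1$.
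\end{corollary}

\section{Infinite Quadratic Programming}

The programs considered in \cite{ho} ask for $w(\R)$, where $\R\subset\M_1(H)$ is defined by equations $\int\Phi(x,z)\,d\mu(x)=g(z)$, $z\in Z$, or by the corresponding inequalities, with continuous data. Such a class is $w^*$-compact and convex. Let $\operatorname{Ex}\R$ be the set of its extreme points. In \cite[Theorem 4]{ho} the energy is identified, under the maximum principle, with
$$q(\R)=\inf_{\mu\in\R}\ \sup_{\rho\in\operatorname{Ex}\R}E(\mu,\rho).$$
This identity does not hold in general.

\medskip

\noindent{\bf Example.} Let $X=[1,3]$ and $k(x,y)=3-|x-y|$. A potential is affine on the gaps of the support and decreases away from its convex hull, so the maximum principle holds. Let
$$\R=\Big\{\mu\in\M_1(X):\int x^2d\mu=\tfrac{25}{4}\Big\}.$$
The functions $1,x^2$ form a Descartes system, as required in \cite{ho}. The measure $\frac{11}{32}\delta_1+\frac{21}{32}\delta_3$ belongs to $\R$, whence $w(\R)\leq3-\frac{231}{256}$. On the other hand, $\delta_{5/2}\in\operatorname{Ex}\R$, and $|x-\frac52|\leq(13-x^2)/8$ on $X$. Thus $E(\mu,\delta_{5/2})\geq3-\frac{216}{256}$ for all $\mu\in\R$, and $q(\R)>w(\R)$.

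\subsection{Minimax Formula and Separation of Variables}

The energy does become a minimax value, for every class at once, if the extreme points are replaced by the test functions of Adams and Hedberg.

\begin{corollary}
Let $k$ satisfy the maximum principle, let $T$ be as in Theorem \ref{main}, and let $\mathcal S=\{f\in L^2(\nu):f\geq0,\ \|f\|_2\leq1\}$. For every nonempty $\R\subset\E$,
$$w(\R)^{1/2}=\inf_{\mu\in\R}\ \sup_{f\in\mathcal S}\int f\,T\mu\,d\nu .$$
If $\R$ is convex, the infimum and the supremum can be interchanged.
\end{corollary}

\begin{proof}
Since $T\mu\geq0$, the supremum is $\|T\mu\|_2=E(\mu)^{1/2}$. For convex $\R$, let $g$ be the element of least norm in the closure of $T\R$. Then $g\geq0$, and $\int g\,T\mu\,d\nu\geq\|g\|_2^2=w(\R)$ for $\mu\in\R$. Take $f=g/\|g\|_2$, or $f=0$ if $g=0$.
\end{proof}

Complete positivity also solves a family of nonconvex programs. Let $\ell$ be a kernel on a compact Hausdorff space $Y$. On $X\times Y$ consider the kernel $k\otimes\ell$ with values $k(x,x')\ell(y,y')$, where $0\cdot\infty=0$. Subscripts indicate the kernel in use.

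\begin{theorem}\label{sep}
Let $k$ satisfy the maximum principle, and let $0<w_\ell(Y)<\infty$. Let $H\subset\subset X$ and $\R\subset\M_1(H)$. Let $\R^Y$ be the class of measures in $\M_1(H\times Y)$ whose first marginal lies in $\R$. Then
$$w_{k\otimes\ell}(\R^Y)=w_k(\R)\,w_\ell(Y).$$
\end{theorem}

\begin{proof}
Product measures give the inequality $\leq$. Let $0<c<w_\ell(Y)$. As $h$ runs through the continuous kernels with $0\leq h\leq\ell$, the sets $\{\rho:E_h(\rho)>c\}$ form a directed open cover of the compact space $\M_1(Y)$. So $w_h(Y)>c$ for some such $h$. Choose a finite Borel partition $\{Y_i\}$ of $Y$ such that $h$ oscillates by less than $w_h(Y)-c$ on each $Y_i\times Y_j$. The numbers $h_{ij}=\inf_{Y_i\times Y_j}h$ then satisfy
\begin{equation}\label{cop}
\sum_{i,j}h_{ij}v_iv_j\geq c\Big(\sum_iv_i\Big)^2\qquad(v\geq0).
\end{equation}
Let $\pi\in\R^Y$ have first marginal $\mu$, and let $\mu_i$ be the first marginal of $\pi|_{H\times Y_i}$. Then
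$$E_{k\otimes\ell}(\pi)\geq\sum_{i,j}h_{ij}E_k(\mu_i,\mu_j).$$
If some $E_k(\mu_i)$ is infinite, so is this sum, because $h_{ii}\geq c$. Otherwise $(E_k(\mu_i,\mu_j))$ is a sum of matrices $vv^T$ with $v\geq0$, and by (\ref{cop}) the sum is at least $cE_k(\mu)$. Let $c$ increase to $w_\ell(Y)$.
\end{proof}

\remark Positive definiteness of $k$ would not suffice here. Let $K$ be a symmetric nonnegative $n\times n$ matrix which is not completely positive. There is a symmetric $C$ with $v^TCv\geq0$ for $v\geq0$ and $\operatorname{tr}(CK)<0$. Take $\ell=C+cJ$, with $c>0$ so large that its entries are positive. Then $w_\ell(Y)\geq c$. Let $\R$ consist of the uniform measure alone. The uniform measure on the diagonal of $X\times Y$ has energy $n^{-2}\operatorname{tr}(CK)+c\,w_K(\R)<w_K(\R)w_\ell(Y)$. So on finite sets the conclusion of Theorem \ref{sep} characterizes complete positivity.

\subsection{The Chebyshev-constant Method}

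Let $H\subset\subset X$ and $f\in C(H)$. For $t>0$ define the weighted Chebyshev constant
$$M_f(t)=\sup_n\ \sup_{x_1,\dots,x_n\in H}\ \inf_{y\in H}\Big(\frac tn\sum_{i=1}^nk(x_i,y)-f(y)\Big),$$
and put $M_f(0)=-\max f$. This function is nondecreasing in $t$. The constrained energy is recovered by integrating it over the mass $t$. The idea of integrating Chebyshev constants is due to Zaharjuta \cite{z}. For the logarithmic kernel, the dependence of the weighted equilibrium problem on the mass was studied by Buyarov and Rakhmanov \cite{br}.

\begin{theorem}\label{cheb}
Let $k$ satisfy the maximum principle, and let $H\subset\subset X$ with $w(H)<\infty$. For every nonempty, $w^*$-compact, convex $\R\subset\M_1(H)$,
\begin{equation}\label{formula}
w(\R)=2\sup_{f\in C(H)}\Big(\min_{\rho\in\operatorname{Ex}\R}\int f\,d\rho+\int_0^1M_f(t)\,dt\Big).
\end{equation}
Conversely, if a kernel satisfies {\rm(\ref{formula})} with $\R=\M_1(H)$ for all such $H$, then it satisfies the maximum principle.
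\end{theorem}

\begin{proof}
Let $V_f(t)$ be the minimum of $E(\mu)-2\int fd\mu$ over the measures of mass $t$ in $\M(H)$. Let $\mu_t$ be a minimizer, and let $F_t$ be its constant in Lemma \ref{var}. We first prove that
\begin{equation}\label{int}
V_f(1)=2\int_0^1M_f(t)\,dt .
\end{equation}

Let $\gamma$ be an equilibrium measure of $S=\supp\mu_t$. By Lemma \ref{var} and the maximum principle, $U^\gamma\leq w(S)$ on $X$, and $E(\gamma,\mu_t)\geq t\,w(S)$. Bounding the infimum in the definition of $M_f(t)$ by the $\gamma$-average, we get
$$M_f(t)\leq t\,w(S)-\int f\,d\gamma\leq\int(U^{\mu_t}-f)\,d\gamma\leq F_t .$$
In particular $M_f$ is bounded on $[0,1]$. For $0<s<t$, (\ref{root}) and (\ref{vi}) give
$$V_f(t)-V_f(s)=\|T\mu_t-T\mu_s\|_2^2+2\int(U^{\mu_s}-f)\,d(\mu_t-\mu_s)\geq2(t-s)M_f(s).$$
Sum these inequalities along the points $j/n$, use $V_f(1/n)\geq-2\|f\|_\infty/n$, and let $n\to\infty$. This proves the inequality $\geq$ in (\ref{int}).

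For the other inequality we use greedy points. Fix $n$. For $j=0,\dots,n-1$ let $x_{j+1}$ minimize $\frac1n\sum_{i\leq j}k(x_i,y)-f(y)$ over $y\in H$. The minimum is at most $M_f(j/n)$. Summation gives
$$\frac1{n^2}\sum_{i\neq j}k(x_i,x_j)-\frac2n\sum_{j}f(x_j)\leq\frac2n\sum_{j=0}^{n-1}M_f(j/n)\leq2\int_0^1M_f(t)\,dt .$$
Let $\tau$ be a cluster point of the normalized counting measures of these systems. Replace $k$ by a continuous kernel $0\leq h\leq k$ on $H$. Its diagonal terms contribute $O(1/n)$, so $E_h(\tau)-2\int fd\tau\leq2\int_0^1M_f$. The supremum over $h$ completes the proof of (\ref{int}).

By (\ref{root}), $E$ is convex on $\M_1(H)$. It is also l.s.c.\ and not identically infinite. The Fenchel--Moreau theorem therefore gives
$$E(\rho)=\sup_{f\in C(H)}\Big(2\int f\,d\rho+V_f(1)\Big)\qquad(\rho\in\M_1(H)).$$
The expression in parentheses is continuous and affine in $\rho$, and concave in $f$. As $\R$ is compact and convex, the minimax theorem \cite[Theorem 2.4.1]{ah} allows us to interchange the minimum over $\R$ with the supremum. A continuous linear functional attains its minimum on $\R$ at an extreme point. Together with (\ref{int}), this is (\ref{formula}).

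For the converse take $f=0$ in (\ref{formula}). Since $M_0(t)=tM(H)$, we get $w(H)\geq M(H)=q(H)\geq w(H)$. If $w(H)=\infty$, then $M(H)=\infty$ as well. Now apply Theorem \ref{conv}.
\end{proof}

\remark If $H$ is metrizable and $\R$ is given by $m$ moment equations, every extreme point has at most $m+1$ atoms \cite{k}. Then only finitely supported measures occur on the right-hand side of (\ref{formula}), and they enter linearly. Of Theorem \ref{main}, this proof uses only positive definiteness.

\section{Appendix}

We list some kernels and matrices to which the results apply, and show that the hypothesis of Theorem \ref{main} cannot be relaxed to a weak maximum principle.

\medskip

\noindent{\bf Examples.}

\noindent{\bf(1)} The Riesz kernels of order $0<\alpha\leq2$ on $\mathbb R^d$, $\alpha<d$, and the Green function of a Greenian domain satisfy the maximum principle \cite{la}. By Corollary \ref{phi}, every function $\phi\in\Gamma$ of these kernels is completely positive. For instance, if $G$ is a Green function, then $(G-t)_+$ is completely positive, whatever the shape of the domain.

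One case can be written out. Let $s_R$ be the normalized surface measure on the sphere of diameter $R$ centred at $0$ in $\mathbb R^3$. Then $s_R*s_R$ has density $(2\pi R^2|x|)^{-1}$ on $\{|x|<R\}$, so that
$$\big(|x|^{-1}-1\big)_+=2\pi\int_0^1R^2\,s_R*s_R\,dR .$$
The factors here are singular measures.

The converse of Theorem \ref{main} is false. The Riesz kernels of order $2<\alpha<d$ are completely positive by the composition formula, but they do not satisfy the maximum principle.

\noindent{\bf(2)} Let $K$ be a symmetric nonnegative matrix. Suppose that for each $i$ there is a probability vector $p$ with $p_i=0$ and $K_{ij}<(Kp)_j$ for all $j\neq i$. If $a\geq0$, $a\neq0$ and $a_i=0$, then $(Ka)_i<p^TKa\leq\max_j(Ka)_j$. So $K$ satisfies the maximum principle and is completely positive. This condition can be tested by one linear program for each row.

\noindent{\bf(3)} Let $K$ be symmetric, nonnegative and diagonally dominant, with positive diagonal. Put $B_{ij}=K_{ij}/(K_{ii}K_{jj})$. If $a\geq0$ and $a_i=0$, then
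$$(Ba)_i=\sum_{j\neq i}\frac{K_{ij}}{K_{ii}}B_{jj}a_j\leq\max_jB_{jj}a_j .$$
Hence $B$ satisfies the maximum principle, and Lemma \ref{fin} contains the theorem of Kaykobad \cite{ka}. By \cite{djl}, a completely positive matrix with triangle-free graph becomes diagonally dominant after a positive diagonal scaling. For matrices with such a graph and positive diagonal, the maximum principle up to scaling is therefore also necessary.

\noindent{\bf(4)} Let $L$ be the Laplacian of a graph with edge weights in $[0,1]$. For $a\geq0$, the coordinates of $La$ have sum zero and are nonpositive off the support of $a$. So the nonnegative matrix $J+L$ satisfies the maximum principle and is completely positive.

\noindent{\bf(5)} Let $A$ be the adjacency matrix of the $5$-cycle, and let $K=sI+A$ with $\frac{1+\sqrt5}{2}<s<2$. This matrix is nonnegative and positive definite. If $a\geq0$, $a\neq0$ and $a_i=0$, then
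$$(Ka)_i\leq2\max_ja_j\leq\frac2s\max_{a_j>0}(Ka)_j .$$
Thus the maximum principle holds up to the factor $2/s$, which can be arbitrarily close to $1$. But $K$ is not completely positive. In a decomposition $K=\sum vv^T$ with $v\geq0$, each $v$ would be supported on an edge. The trace of $K$ would then be at least the sum of its off-diagonal entries, that is, $5s\geq10$.

\begin{thebibliography}{99}

\bibitem{ah} D. R. Adams, L. I. Hedberg, Function Spaces and Potential Theory, Springer-Verlag (1996)
\bibitem{bs} A. Berman, N. Shaked-Monderer, Completely Positive Matrices, World Scientific (2003)
\bibitem{bu} S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, {\it Math. Program.} {\bf 120} 479--495, (2009)
\bibitem{br} V. S. Buyarov, E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, {\it Sb. Math.} {\bf 190} 791--802, (1999)
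\bibitem{c} L. Carleson, Selected Problems on Exceptional Sets, Van Nostrand (1967)
\bibitem{cd} G. Choquet, J. Deny, Mod\`eles finis en th\'eorie du potentiel, {\it J. Analyse Math.} {\bf 5} 77--135, (1956/57)
\bibitem{dov} E. DeCorte, F. M. de Oliveira Filho, F. Vallentin, Complete positivity and distance-avoiding sets, {\it Math. Program.} {\bf 191} 487--558, (2022)
\bibitem{dms} C. Dellacherie, S. Mart\'inez, J. San Mart\'in, Hadamard functions of inverse M-matrices, {\it SIAM J. Matrix Anal. Appl.} {\bf 31} 289--315, (2009)
\bibitem{di} P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, {\it Proc. Cambridge Philos. Soc.} {\bf 58} 17--25, (1962)
\bibitem{dg} P. J. C. Dickinson, L. Gijben, On the computational complexity of membership problems for the completely positive cone and its dual, {\it Comput. Optim. Appl.} {\bf 57} 403--415, (2014)
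\bibitem{djl} J. H. Drew, C. R. Johnson, R. Loewy, Completely positive matrices associated with M-matrices, {\it Linear Multilinear Algebra} {\bf 37} 303--310, (1994)
\bibitem{fana} B. Farkas, B. Nagy, Transfinite diameter, Chebyshev constant and energy on locally compact spaces, {\it Potential Anal.} {\bf 28} 241--260, (2008)
\bibitem{fare} B. Farkas, Sz. Gy. R\'ev\'esz, Potential theoretic approach to rendezvous numbers, {\it Monatsh. Math.} {\bf 148} 309--331, (2006)
\bibitem{fl} C. Fefferman, R. de la Llave, Relativistic stability of matter I, {\it Rev. Mat. Iberoamericana} {\bf 2} 119--213, (1986)
\bibitem{f} O. Frostman, Potentiel d'\'equilibre et capacit\'e des ensembles, {\it Comm. S\'em. Math. Univ. Lund} {\bf 3} (1935)
\bibitem{fu} B. Fuglede, On the theory of potentials in locally compact spaces, {\it Acta Math.} {\bf 103} 139--215, (1960)
\bibitem{gv} A. Grigor'yan, I. E. Verbitsky, Pointwise estimates of solutions to nonlinear equations for nonlocal operators, {\it Ann. Sc. Norm. Super. Pisa Cl. Sci.} {\bf 20} 721--750, (2020)
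\bibitem{hs} C. Hainzl, R. Seiringer, General decomposition of radial functions on $\mathbb R^n$ and applications to $N$-body quantum systems, {\it Lett. Math. Phys.} {\bf 61} 75--84, (2002)
\bibitem{he} S. Heinrich, Ultraproducts in Banach space theory, {\it J. Reine Angew. Math.} {\bf 313} 72--104, (1980)
\bibitem{ho} \'A. P. Horv\'ath, Potential Theory and Quadratic Programming, arXiv:1611.02824, (2016)
\bibitem{k} A. F. Karr, Extreme points of certain sets of probability measures, with applications, {\it Math. Oper. Res.} {\bf 8} 74--85, (1983)
\bibitem{ka} M. Kaykobad, On nonnegative factorization of matrices, {\it Linear Algebra Appl.} {\bf 96} 27--33, (1987)
\bibitem{la} N. S. Landkof, Foundations of Modern Potential Theory, Springer-Verlag (1972)
\bibitem{ni} N. Ninomiya, \'Etude sur la th\'eorie du potentiel pris par rapport au noyau sym\'etrique, {\it J. Inst. Polytech. Osaka City Univ. Ser. A} {\bf 8} 147--179, (1957)
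\bibitem{o} M. Ohtsuka, On potentials in locally compact spaces, {\it J. Sci. Hiroshima Univ. Ser. A-I} {\bf 25} 135--352, (1961)
\bibitem{y} M. Yamasaki, Relations between capacities and maximum principle, {\it J. Sci. Hiroshima Univ. Ser. A-I} 59--69, (1969)
\bibitem{z} V. P. Zaharjuta, Transfinite diameter, \v{C}eby\v{s}ev constants, and capacity for compacta in $\mathbb C^n$, {\it Math. USSR Sb.} {\bf 25} 350--364, (1975)

\end{thebibliography}
\end{document}
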